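# A Sharp Growth Threshold for the Lipschitz-free Projected Subgradient Method

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Lipschitz-free step-sizes of Xia, Zhang and Zhu are known to converge when the observed subgradients grow more slowly than $\sqrt s$. We determine how far this can be improved for continuous convex functions on convex bodies. Under a nondecreasing bound $\|g_s\|\le\phi(s)$, convergence is guaranteed if and only if $\sum_s 1/(\sqrt s\,\phi(s))=\infty$. For bounded range on a fixed triangle, the worst-case best-iterate error has the order of the reciprocal of the partial sum. In particular, there is a continuous, everywhere subdifferentiable convex function on the triangle on which the method, using gradients of active pieces, converges to a non-optimal point from every non-optimal start. With the same oracle, no nonincreasing step-size rule whose first step has length at most a prescribed radius has any convergence rate on this class.

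## 1 Introduction

Let $f$ be convex on a compact convex set $\mathcal X\subset\mathbb R^n$, let $x^*$ be a minimizer with value $f^*$, and suppose that $\mathcal X\subset B(x^*,R)$. The projected subgradient method (PSG) is
$$
y_{s+1}=x_s-\eta_sg_s,\quad g_s\in\partial f(x_s),\qquad x_{s+1}=\operatorname{argmin}_{x\in\mathcal X}\|x-y_{s+1}\|. \tag{1}
$$
Norms are Euclidean and $\eta_s>0$. A zero subgradient certifies optimality, so we assume $g_s\ne0$. In place of Lipschitz continuity we use the following assumption.

**Assumption 1.** The set $\mathcal X$ contains a ball $B(x^c,\rho)$ with $\rho>0$. The function $f$ is continuous on $\mathcal X$, has a subgradient at every point of $\mathcal X$, and satisfies $f-f^*\le V$ there.

For $L$-Lipschitz functions, the step-size $R/(L\sqrt s)$ gives the ergodic error $3RL/(2\sqrt t)$ [2]. Xia, Zhang and Zhu [1] removed $L$ by introducing, for $a\in[0,1]$, the family
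$$
\eta_s=\frac{R}{G_ss^{a/2}},\qquad G_s=\max_{j\le s}\|g_j\|\,j^{(1-a)/2}. \tag{2}
$$
They proved that
$$
f\Big(\frac1t\sum_{s=1}^tx_s\Big)-f^*\le\frac{3R}{2\sqrt t}\max_{s\le t}\|g_s\|, \tag{3}
$$
which gives convergence whenever $\|g_s\|=o(\sqrt s)$ [1, Remark 4]. The approach has since been carried over to mirror descent [3] and to the subgradient gliding method [4].

The right-hand side of (3) depends on the run. This leaves open whether the method converges on every problem satisfying Assumption 1, and how much growth it tolerates. The answer is governed by
$$
\Lambda_t=\sum_{s=1}^t\frac1{\sqrt s\,\phi(s)},\qquad t\in\mathbb N\cup\{\infty\}, \tag{4}
$$
where $\phi:\mathbb N\to[2,\infty)$ is a nondecreasing bound on $\|g_s\|$. The restriction $\phi\ge2$ is only a normalization, since rescaling $f$ does not change the iterates.

**Example 1.** On a fixed triangle, for functions with values in $[0,2]$, our results give the following worst-case best-iterate errors up to constants.

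| $\phi(s)/2$ | Order of bound (3) | Exact order |
|---|---|---|
| $s^\beta$, $0\le\beta<1/2$ | $t^{\beta-1/2}$ | $t^{\beta-1/2}$ |
| $\sqrt s$ | $1$ | $1/\log t$ |
| $\sqrt s\log(es)$ | $\log t$ | $1/\log\log t$ |
| $\sqrt s\log^2(es)$ | $\log^2t$ | $1$ (no convergence) |

The closest negative result is [4, Theorem 2.1]. There, PSG with (2) stops after one step from most starting points, because it reaches a boundary point without a subgradient. Assumption 1 excludes this kind of failure. Traoré and Pauwels [6] give a divergent AdaGrad sequence for a convex function on an open interval. Kovalev [7] proves exponential complexity lower bounds for SGD and AdaGrad-Norm under a generalized Lipschitz condition. The sharp bounds in [5] concern bounded subgradients. As in that paper, we bound the error from below on the whole convex hull of the iterates, which covers every averaging rule.

On the positive side, Nesterov's step-size [11],
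$$
\eta_s=\frac{R}{\|g_s\|\sqrt s}, \tag{5}
$$
belongs to the normalized methods, whose convergence without Lipschitz continuity is classical [8, 9, 10, 12].

Our main contribution is a lower bound construction. Section 2 states it for the family (2), together with a matching upper bound. Section 3 proves it for a much larger class of nonincreasing step-sizes and shows that its two main hypotheses are needed. The lower bounds concern the usual oracles for a maximum of smooth functions, specified below.

## 2 The Growth Threshold

### 2.1 Upper bound

**Theorem 1.** *Let Assumption 1 hold, and run PSG with (2) for any $a\in[0,1]$. Suppose that $\|g_s\|\le\phi(s)$ for $s\le t$, and put $s_0=\lceil\Lambda_t^2/4\rceil$. Then $s_0\le t$ and*
$$
\frac{\sum_{s=s_0}^t\eta_s\,(f(x_s)-f^*)}{\sum_{s=s_0}^t\eta_s}\le\Big(4+\frac V\rho\Big)\frac R{\Lambda_t}. \tag{6}
$$
*Hence the best iterate and the corresponding weighted average obey the same bound. If $\|g_s\|\le\phi(s)$ for all $s$ and $\Lambda_\infty=\infty$, then $f(x_s)\to f^*$.*

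The proof compares the iterates with an interior point, a classical device (see [8, 10]). Write $d_s=\eta_s\|g_s\|$ for the step length and $\mathcal X^*$ for the set of minimizers.

**Lemma 1.** *Let Assumption 1 hold and let the step-sizes be arbitrary. For $\lambda\in(0,1]$ and $z\in K_\lambda:=(1-\lambda)\mathcal X^*+\lambda x^c$,*
$$
\|x_{s+1}-z\|^2\le\|x_s-z\|^2-2\eta_s\big(f(x_s)-f^*-\lambda V\big)-d_s(2\lambda\rho-d_s). \tag{7}
$$
*Suppose also that $d_s\to0$. If $\sum\eta_s=\infty$, then $f(x_s)\to f^*$. If $\sum\eta_s<\infty$, then $\sum d_s<\infty$, so the iterates converge.*

*Proof.* By convexity, $B(z,\lambda\rho)\subset\mathcal X$ and $f\le f^*+\lambda V$ on this ball. The subgradient inequality at $z+\lambda\rho g_s/\|g_s\|$ gives
$$
g_s^T(x_s-z)\ge f(x_s)-f^*-\lambda V+\lambda\rho\|g_s\|.
$$
Expanding $\|x_{s+1}-z\|^2\le\|x_s-\eta_sg_s-z\|^2$ proves (7).

Let $\sum\eta_s=\infty$, and assume without loss of generality that $V>0$. Put $D_s=\operatorname{dist}(x_s,K_\lambda)$, and let $E_\lambda$ be the largest distance to $K_\lambda$ from a point of $\{x\in\mathcal X:f(x)\le f^*+2\lambda V\}$. For large $s$ we have $d_s\le2\lambda\rho$, and there are two cases.

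- If $f(x_s)>f^*+2\lambda V$, then $D_{s+1}^2\le D_s^2-2\lambda V\eta_s$ by (7).
- Otherwise $D_{s+1}\le E_\lambda+d_s$.

Since $\sum\eta_s=\infty$, the second case occurs infinitely often, and so $\limsup D_s\le E_\lambda$. The Hausdorff distance between $K_\lambda$ and $\mathcal X^*$ is at most $2R\lambda$. Compactness and continuity then give $E_\lambda\to0$ as $\lambda\to0$. Thus $\operatorname{dist}(x_s,\mathcal X^*)\to0$ and $f(x_s)\to f^*$.

Let $\sum\eta_s<\infty$. Once $d_s\le\rho$, inequality (7) with $\lambda=1$ yields
$$
\rho d_s\le\|x_s-x^c\|^2-\|x_{s+1}-x^c\|^2+2V\eta_s,
$$
and we sum over $s$. ∎

*Proof of Theorem 1.* The step-sizes (2) satisfy
$$
\eta_{s+1}\le\eta_s,\qquad d_s\le\frac R{\sqrt s},\qquad \eta_s\ge\frac{R}{\sqrt s\,\max_{j\le s}\|g_j\|}. \tag{8}
$$
The last assertion of the theorem therefore follows from Lemma 1.

Since $\phi\ge2$, we have $\Lambda_s\le\sqrt s$. Hence $s_0\le t$ and $\Lambda_{s_0-1}\le\Lambda_t/2$, so that $\sum_{s=s_0}^t\eta_s\ge R\Lambda_t/2$. Put $\lambda=R/(\rho\Lambda_t)$. If $\lambda\ge1$, then (6) is trivial. Otherwise $d_s\le2R/\Lambda_t=2\lambda\rho$ for $s\ge s_0$, and summing (7) gives
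$$
2\sum_{s=s_0}^t\eta_s\big(f(x_s)-f^*-\lambda V\big)\le4R^2.
$$
Dividing by $2\sum_{s=s_0}^t\eta_s$ proves (6). ∎

### 2.2 Lower bound

All lower bounds use the triangle
$$
\Delta=\{(u,v):0\le v\le u\le1\}
$$
and an arbitrary fixed $R\ge\sqrt2$. We write $x_s=(u_s,v_s)$. We also fix a nondecreasing $\omega:(0,\infty)\to(0,\infty)$ such that $\omega(d)\to0$ and $\omega(d)/d\to\infty$ as $d\to0$.

A *test function* is determined by the following data:

- a number $0<\kappa\le1/(36R)$;
- countably many intervals $I=[l,r]\subset(0,1]$ with $l<r\le2l$ and pairwise disjoint interiors;
- for each $I$, a slope $L_I\ge1$ and a number $0<\epsilon_I\le\min\{\kappa,\omega(\theta_I)\}$, where $\theta_I>0$ is chosen so that $(L_I+1)d\le\omega(d)$ for $0<d\le\theta_I$.

On the half-plane $v\ge0$, the test function $f$ is the supremum of the *pieces*
$$
f_0(u,v)=\kappa u^2+v,\qquad f_I(u,v)=\kappa u^2+\epsilon_I(u-l)(r-u)-L_Iv. \tag{9}
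$$
Subdifferentials are taken on this half-plane. Note that
$$
f_I-f_0=(L_I+1)\big(\gamma_I(u)-v\big),\qquad\gamma_I(u)=\frac{\epsilon_I(u-l)(r-u)}{L_I+1}.
$$
Thus $f=f_0$ except under the *arcs* $v=\gamma_I(u)$, $l<u<r$. The arc over $I$ has height at most $\epsilon_I$.

**Lemma 2.** *A test function is convex and satisfies Assumption 1 on $\Delta$. Its unique minimizer there is $x^*=0$, with $f^*=0$, and $\kappa u^2\le f\le2$ on $\Delta$. For distinct $x,x'\in\Delta$,*
$$
|f(x)-f(x')|\le2\|x-x'\|+\omega(\|x-x'\|). \tag{10}
$$
*Every subgradient $(p,q)$ at a point with $u>0$ satisfies $\kappa u\le p\le3\kappa u$.*

*Proof.* The pieces are convex because $\epsilon_I\le\kappa$. The piece $f_I$ can be active only if $u\in I$, so the supremum is attained, and the gradient of an active piece is a subgradient. The bounds on $f$ and the uniqueness of the minimizer follow from $f_0\le f\le f_0+\kappa$.

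For $u\in I$ we have $|l+r-2u|\le r-l\le u$. Hence at every point with $u>0$, each active piece has its $u$-derivative in $[\kappa u,3\kappa u]$. Monotonicity of the subdifferential of $f(\cdot,v)$ extends this bound to all subgradients. In particular, $f(\cdot,v)$ is $1$-Lipschitz on $[0,1]$.

A vertical displacement of size at most $d$ changes $f$ by at most $d+\min\{\epsilon_I,(L_I+1)d\}$ if $u\in I$, and by at most $d$ if $u$ lies in no interval. The minimum is at most $\omega(d)$, both for $d\le\theta_I$ and for $d>\theta_I$. This proves (10). ∎

We call a run *standard* if $g_1$ is the gradient of a piece active at $x_1$, and each later $g_s$ is either the gradient of a piece active at $x_s$ or the least-norm element of $\partial f(x_s)$. Ties between pieces may be broken arbitrarily. The least-norm selection suggested in [1, Remark 2] gives a standard run for almost every $x_1$, because $f$ is differentiable almost everywhere.

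The next theorem is proved in Section 3.2, as a special case of a more general construction.

**Theorem 2.** *Let $t\in\mathbb N\cup\{\infty\}$ and $\Lambda_t<\infty$. There is a test function such that, for every $a\in[0,1]$ and every $x_1\in\Delta\setminus\{x^*\}$, every standard run of PSG with (2) has the following properties.*

*(i) The iterates converge to a non-optimal point, and*
$$
f(x)-f^*\ge\frac{u_1^2}{6400\,R\,(1+\Lambda_t)}\qquad\text{for all }x\in\operatorname{conv}\{x_1,x_2,\dots\}. \tag{11}
$$

*(ii) If $u_1\ge1/2$, then $\|g_s\|\le\phi(s)$ for all $s\le t$.*

**Remark 1.** Theorems 1 and 2 show that the bound $\|g_s\|\le\phi(s)$ guarantees convergence if and only if $\Lambda_\infty=\infty$. On $\Delta$, with $R$ fixed and $0\le f\le2$, they show that the worst-case best-iterate error at time $t$ is $\Theta(1/(1+\Lambda_t))$. The constants do not depend on $a$ or $\phi$. In particular, the order of (3) cannot be improved for any power growth $s^\beta$ with $\beta<1/2$.

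**Remark 2.** Taking $\omega(d)=d\log(1/d)$ near zero makes the counterexample Hölder continuous of every order below one. Since $\omega$ is arbitrary, no modulus of continuity with $\omega(d)/d\to\infty$ guarantees convergence.

**Remark 3.** Dimension two is minimal. A convex function on a compact interval with subgradients at both endpoints has bounded least-norm subgradients, and then (3) gives convergence.

## 3 Nonincreasing Step-sizes

The proof of (3) rests on two facts: the step-sizes do not increase, and the step lengths are at most $R/\sqrt s$. These two facts already force the failure in Theorem 2.

Call a standard run *monotone* if
$$
x_1\in\Delta\setminus\{x^*\},\qquad\eta_1\|g_1\|\le R,\qquad\eta_1\ge\eta_2\ge\cdots>0.
$$
The step-sizes may otherwise be chosen in any way, even with complete knowledge of $f$.

**Theorem 3.** *Let $h:\mathbb N\to(0,R]$ be nonincreasing with $h(s)\to0$. There is a test function on which every monotone run with $\eta_s\|g_s\|\le h(s)$ for all $s$ satisfies $u_s>u_1/4$ for all $s$. Every such run converges to a non-optimal point.*

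**Theorem 4.** *Let $\delta_t>0$ and $\delta_t\to0$. There is a test function on which every monotone run satisfies*
$$
\min_{x\in\operatorname{conv}\{x_1,\dots,x_t\}}f(x)-f^*\ge\delta_t
$$
*for all $t\ge t_0$, where $t_0$ depends on the run only through $x_1$.*

Theorem 4 applies, for example, to AdaGrad-Norm, $\eta_s=R/(\sum_{j\le s}\|g_j\|^2)^{1/2}$.

The mechanism is as follows. While drifting to the left, the iterates fall towards the edge $v=0$, so they cannot cross an interval without coming down to its arc. A short step on a steep piece requires a small step-size, and monotonicity makes this reduction permanent. In Theorem 3, infinitely many intervals of summable length turn these delays into a barrier.

### 3.1 Crossing one interval

Consider a monotone run on a test function. Every piece has gradient norm at least $1$, so $\eta_s\le R$ and $3\kappa\eta_s\le1/12$.

For $y=(y',y'')$ with $0<y'\le1$, the projection onto $\Delta$ is
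$$
\begin{cases}(y',\max\{y'',0\}),&y''\le y',\\ (\mu,\mu),\quad\mu=\min\{1,(y'+y'')/2\},&y''>y'.\end{cases} \tag{12}
$$
Write $g_s=(p_s,q_s)$. By Lemma 2, (12) and induction on $s$,
$$
u_{s+1}\ge(1-3\kappa\eta_s)u_s>0,\qquad u_{s+1}\ge\min\{1,(v_s-\eta_sq_s)/2\}. \tag{13}
$$

When $l<u_s<r$ for an interval $I=[l,r]$, step $s$ has one of three types.

**Flat:** $g_s=\nabla f_0(x_s)$. This type is forced strictly above the arc. Since $v_s-\eta_s\le u_s-2\kappa u_s\eta_s$, formula (12) gives $v_{s+1}=\max\{v_s-\eta_s,0\}$. The same formula holds for any step with $g_s=\nabla f_0(x_s)$, wherever $u_s$ lies.

**Steep:** $g_s=\nabla f_I(x_s)$. Here $v_s\le\epsilon_I$ and $q_s=-L_I$. This type is forced strictly below the arc. That includes $v_s=0$, where $\partial f(x_s)=\nabla f_I(x_s)+\{0\}\times(-\infty,0]$ has least-norm element $\nabla f_I(x_s)$.

**Tangent:** $x_s$ is on the arc, and $g_s$ is the least-norm point of the segment $[\nabla f_0(x_s),\nabla f_I(x_s)]$. We claim that *if $l<u_{s+1}<r$, then $x_{s+1}$ lies strictly above the arc and $v_{s+1}\le\epsilon_I$.*

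To see this, put $\nu=\nabla f_I-\nabla f_0$, a normal to the arc at $x_s$. The first coordinates of $\nu$, $\nabla f_0$ and $\nabla f_I$ are smaller than $1$ in absolute value. Their second coordinates are $-(L_I+1)$, $1$ and $-L_I$. Hence $\nu^T\nabla f_0<0<\nu^T\nabla f_I$, which implies $\nu^Tg_s=0$.

So $y_{s+1}=(y',y'')$ lies on the tangent line to the arc, with $\frac{11}{12}u_s\le y'<u_s$. On $I$ we have $\gamma_I\le\epsilon_Il/8$ and $|\gamma_I'|\le\epsilon_Il/2$. Therefore $y''\le\epsilon_Il\le\min\{\epsilon_I,y'\}$, and $u_{s+1}=y'$. If $l<y'<r$, strict concavity gives $y''>\gamma_I(y')>0$, so $x_{s+1}=y_{s+1}$. This proves the claim.

**Lemma 3.** *Let $I=[l,r]$ be one of the intervals, and put $W=(r-l)/(3\kappa r)$. Suppose that $\sigma<\tau$ and that a monotone run satisfies*
$$
u_\sigma\ge r,\qquad u_\tau\le l,\qquad l<u_s<r\quad(\sigma<s<\tau).
$$
*Suppose also that $\eta_\sigma\le H$, $v_{\sigma+1}\le2H$ and $W>5H$. Then there is an index $n$ with $\sigma<n<\tau$ such that*

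*(a) $v_n\le\epsilon_I$, and either step $n$ is steep or $\eta_n\le\epsilon_I$;*

*(b) $(\tau-n)\eta_n\ge W-5H$.*

*Proof.* By (13), $u_{\sigma+1}\ge r-3\kappa r\eta_\sigma$, and $u_{s+1}\ge u_s-3\kappa r\eta_s$ for $\sigma<s<\tau$. Hence
$$
\sum_{s=\sigma}^{\tau-1}\eta_s\ge W.
$$
Let $n$ be the first index in $(\sigma,\tau)$ satisfying (a), or $n=\tau$ if there is none. Every steep step satisfies (a), so each step $s$ with $\sigma<s<n$ is flat or tangent. We make two observations about such a step.

- If it is flat and $\eta_s\ge v_s$, then $v_{s+1}=0$. Either $s+1=\tau$ or step $s+1$ is steep, so $n=s+1$.
- If it is tangent and $s+1<n$, then step $s+1$ is flat and $v_{s+1}\le\epsilon_I$. Since (a) fails at $s+1$, we have $\eta_{s+1}>\epsilon_I$. The first observation gives $n=s+2$.

Consequently $v_{s+1}=v_s-\eta_s$ for $\sigma<s\le n-3$, and these step-sizes sum to at most $v_{\sigma+1}\le2H$. At most three other indices lie in $[\sigma,n-1]$, and each has step-size at most $H$. Thus
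$$
\sum_{s=\sigma}^{n-1}\eta_s\le5H<W.
$$
It follows that $n<\tau$ and $\sum_{s=n}^{\tau-1}\eta_s\ge W-5H$. Monotonicity gives (b). ∎

### 3.2 Proofs of the lower bounds

*Proof of Theorem 3.* **Construction.** Choose integers $1=T_0<T_1<\cdots$ such that the numbers $h_j=h(T_j)$ are summable, and put $h_{-1}=R$. Choose $L_j\ge1$ large enough that
$$
S=\sum_{j\ge0}B_j<\infty,\qquad\text{where }B_j=h_{j-1}+\frac{T_{j+1}h_j}{L_j}.
$$
Set $\kappa=1/(36S)$, which is admissible because $S\ge R$. For $m\ge1$ and $j\ge0$, define
$$
c_{m,j}=2^{-m-1}\Big(1+\frac1S\sum_{i\ge j}B_i\Big),\qquad I_{m,j}=[c_{m,j+1},c_{m,j}].
$$
For fixed $m$, the points $c_{m,j}$ decrease from $2^{-m}$ to $2^{-m-1}$. Give $I_{m,j}$ the slope $L_j$ and any admissible $\epsilon_{I_{m,j}}\le h_j/L_j$.

For this interval, the quantity $W$ of Lemma 3 is at least $B_j/(6\kappa S)=6B_j$. Therefore
$$
W-5h_{j-1}\ge T_{j+1}h_j/L_j>0. \tag{14}
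$$

**Arrival times.** Fix $m$ with $u_1\ge2^{-m}$, and abbreviate $c_j=c_{m,j}$. We prove that
$$
u_s>c_J\qquad\text{for all }J\ge1\text{ and }s\le T_J. \tag{15}
$$
Let $N$ be the first index with $u_N\le c_J$. If there is none, there is nothing to prove. For $0\le j\le J$, let $\sigma_j$ be the last index before $N$ with $u_{\sigma_j}\ge c_j$. It exists because $u_1\ge c_0$. We show by induction on $j$ that
$$
\sigma_j\ge T_j,\qquad\eta_{\sigma_j}\le h_{j-1},\qquad v_{\sigma_j+1}\le2h_{j-1}. \tag{16}
$$
For $j=0$ this holds because $T_0=1$, $\eta_s\le R$ and $v_s\le1$.

Assume (16) for some $j<J$. Let $\tau\le N$ be the first index after $\sigma_j$ with $u_\tau\le c_{j+1}$. By (14), Lemma 3 applies to $I_{m,j}$ with $\sigma=\sigma_j$ and $H=h_{j-1}$. It supplies an index $n>\sigma_j\ge T_j$.

If step $n$ is steep, then $\eta_n\le h(n)/\|g_n\|\le h_j/L_j$. Otherwise $\eta_n\le\epsilon_{I_{m,j}}\le h_j/L_j$. In both cases, (b) and (14) give $\tau-n\ge T_{j+1}$.

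Since $u_{\tau-1}>c_{j+1}$, we have $\sigma_{j+1}\ge\tau-1\ge\max\{n,T_{j+1}\}$. This proves the first inequality of (16) for $j+1$. The second follows from $\eta_{\sigma_{j+1}}\le\eta_n\le h_j$.

For the third, note that $v_n\le h_j$. For $n\le s<N$ we have $c_J<u_s<c_j$, and all arcs over this range have height at most $h_j$. There are two cases.

- If $v_s>h_j$, then $f=f_0$ near $x_s$, so $v_{s+1}\le v_s$.
- If $v_s\le h_j$, then $v_{s+1}\le v_s+h(s)\le2h_j$.

Hence $v_s\le2h_j$ for $n\le s\le N$, and in particular for $s=\sigma_{j+1}+1$. The induction is complete. It yields $N>\sigma_J\ge T_J$, which is (15).

**Conclusion.** Since $T_J\to\infty$ and $c_J>2^{-m-1}$, (15) gives $u_s>2^{-m-1}$ for all $s$. Taking the least $m\ge1$ with $u_1\ge2^{-m}$ gives $u_s>u_1/4$. Therefore
$$
f(x)\ge\kappa u_1^2/16\qquad\text{on }\operatorname{conv}\{x_1,x_2,\dots\}. \tag{17}
$$
In particular $f(x_s)\not\to f^*$, although $d_s\to0$. By Lemma 1, $\sum\eta_s<\infty$ and the iterates converge. By (17), their limit is not optimal. ∎

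*Proof of Theorem 2.* By (8), standard runs of (2) with $x_1\ne x^*$ are monotone and have $d_s\le h(s):=R/\sqrt s$. Use the preceding construction with
$$
T_j=4^j,\qquad L_j=\begin{cases}\phi(4^j)-1,&4^j\le t,\\4^j,&4^j>t.\end{cases}
$$
Then $h_j=R2^{-j}$ and $B_j=h_{j-1}+4R\,2^j/L_j$.

For $j\ge1$, the terms of (4) with $4^{j-1}<s\le4^j$ sum to at least $\frac34\,2^j/\phi(4^j)$. The term $s=1$ equals $1/\phi(1)$. Since $\phi-1\ge\phi/2$, we obtain
$$
S\le3R+8R\sum_{4^j\le t}\frac{2^j}{\phi(4^j)}+4R\sum_{j\ge1}2^{-j}\le7R+\frac{32}3R\Lambda_t\le11R(1+\Lambda_t).
$$
Part (i) follows from Theorem 3 and (17), because $16\cdot36\cdot11<6400$.

For (ii), let $u_1\ge1/2$ and $s\le t$. Choose $J$ with $4^{J-1}\le s<4^J$. By (15) with $m=1$, the only pieces that can be active at $x_s$ are $f_0$ and the $f_{I_{1,j}}$ with $j<J$. Their gradients have norms at most $2$ and $L_j+1=\phi(4^j)\le\phi(s)$, respectively. The least-norm subgradient is no larger. ∎

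*Proof of Theorem 4.* Take $\kappa=1/(36R)$ and $I_m=[2^{-m-1},2^{-m}]$ for $m\ge1$. As slopes choose integers $1\le L_1<L_2<\cdots$ such that $\delta_t\le\kappa4^{-m-2}$ whenever $t\ge L_m$. Take admissible $\epsilon_{I_m}\le1/L_m$.

Let $u_1\ge2^{-m}$, and suppose that $\tau$ is the first index with $u_\tau\le2^{-m-1}$. Let $\sigma$ be the last earlier index with $u_\sigma\ge2^{-m}$. Lemma 3 applies with $W=6R$ and $H=R$. It gives an index $n$ with $(\tau-n)\eta_n\ge R$.

If step $n$ is steep, then (13) shows that
$$
\tfrac12>u_{n+1}\ge\min\{1,\eta_nL_m/2\},
$$
so $\eta_n<1/L_m$. Otherwise $\eta_n\le\epsilon_{I_m}\le1/L_m$. In both cases $\tau>L_m$.

Thus $u_s>2^{-m-1}$ for $s\le L_m$, whenever $u_1\ge2^{-m}$. For such an $m$ and for $L_m\le t<L_{m+1}$, apply this conclusion with $m+1$. It gives $f\ge\kappa4^{-m-2}\ge\delta_t$ on the convex hull of $x_1,\dots,x_t$. ∎

### 3.3 Comparison with other step-sizes

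Neither monotonicity nor the prescribed bound $h$ can be dropped from Theorem 3. To show this we use Nesterov's step-size and the following variant of (2):
$$
\eta_s=\frac R{M_s\sqrt{Q_s}},\qquad M_s=\max_{j\le s}\|g_j\|,\qquad Q_s=\sum_{j\le s}\frac{\|g_j\|^2}{M_j^2}. \tag{18}
$$
This rule applies the AdaGrad accumulation [13] to the rescaled subgradients $g_j/M_j$. Part (i) below is essentially classical [8, 10], and we include its short proof for comparison.

**Proposition 1.** *Let Assumption 1 hold.*

*(i) With (5), $f(x_s)\to f^*$ and $\min_{s\le t}f(x_s)-f^*\le5VR/(\rho\sqrt t)$.*

*(ii) The step-sizes (18) are nonincreasing, the bound (3) holds for them, and $f(x_s)\to f^*$.*

*Proof.* (i) Here $d_s\to0$ and $\sum d_s=\infty$, so Lemma 1 gives $f(x_s)\to f^*$. Put $\lambda=5R/(\rho\sqrt t)$, and assume $\lambda<1$, since the bound is trivial otherwise. For $t/2\le s\le t$ we have $d_s(2\lambda\rho-d_s)\ge9R^2/t$. If $f(x_s)>f^*+\lambda V$ for all these $s$, summing (7) would give $9R^2/2\le4R^2$, which is false.

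(ii) Monotonicity is clear. Put $Q_0=0$. The standard estimate for nonincreasing step-sizes, used in [1, 2], gives
$$
\sum_{s\le t}(f(x_s)-f^*)\le\frac{R^2}{2\eta_t}+\frac12\sum_{s\le t}\eta_s\|g_s\|^2
\le\frac{RM_t}2\Big(\sqrt{Q_t}+\sum_{s\le t}\frac{Q_s-Q_{s-1}}{\sqrt{Q_s}}\Big)\le\frac32RM_t\sqrt{Q_t}.
$$
Since $Q_t\le t$, Jensen's inequality yields (3).

The increments of $Q_s$ are at most $1$. Hence $d_s^2=R^2(Q_s-Q_{s-1})/Q_s\to0$, whether or not $Q_s$ is bounded. Suppose that $\sum\eta_s<\infty$. Lemma 1 then gives $\sum d_s^2<\infty$, and the Abel–Dini theorem forces $Q_s$ to be bounded. Each strict increase of $M_s$ adds $1$ to $Q_s$, so $M_s$ is bounded as well. But then $\eta_s$ is bounded away from zero, a contradiction. Thus $\sum\eta_s=\infty$, and Lemma 1 completes the proof. ∎

**Table 1.** Guarantees on the class of problems satisfying Assumption 1.

| Property | Family (2) | Nesterov (5) | Rule (18) |
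|---|---|---|---|
| Nonincreasing step-sizes | ✓ | ✗ | ✓ |
| Step lengths bounded by a prescribed null sequence | ✓ | ✓ | ✗ |
| $f(x_s)\to f^*$ on every problem | ✗ | ✓ | ✓ |
| Best-iterate rate on every problem | none | $O(1/\sqrt t)$ | none |

Any two of the first three properties can be achieved. By Theorem 3, no rule with $\eta_1\|g_1\|\le R$ has all three.

## Conclusion

The condition $\|g_s\|=o(\sqrt s)$ for the Lipschitz-free step-sizes can be weakened to $\sum_s1/(\sqrt s\,\phi(s))=\infty$, and no further. Beyond this threshold, standard runs can stall from every non-optimal point of a triangle, on a function whose modulus of continuity is arbitrarily close to Lipschitz. The cause is monotonicity combined with a prescribed decay of the step lengths. Giving up the prescribed decay restores convergence, but a rate on the whole class requires step-sizes that sometimes increase.

Our lower bounds do not cover oracles that select other subgradients at the kinks, or first steps longer than $R$. We have also not determined the exact rate of the uniform average in the range where (3) is uninformative.
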